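# Gibbsian Fields with Given Marginals: an Arithmetic Obstruction to Monotone Couplings

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask which couplings of two Gibbsian fields on $\mathbf Z^d$ are themselves Gibbsian, for a homogeneous potential of bounded range with no hard constraint between different sites. If a monotone coupling has this property, the exponential of the difference of the two pressures is algebraic over the Boltzmann weights of the marginals. It follows that, for $d\ge2$ and almost every $(\beta,h_1,h_2)$, the ferromagnetic Ising models with inverse temperature $\beta$ and external fields $h_1<h_2$ have no monotone coupling of this kind, whatever the range. On the other hand, under a mixing condition, every stationary coupling is a weak limit of Gibbsian ones with exactly the prescribed marginals.

## 1. Introduction

The estimation algorithm of Younes [19] simulates a pair of fields, one with the law of the model and one with its conditional law given the observations. Younes notes (Sect. 3.2.1) that any Gibbsian joint law with these marginals could be used. He takes the independent one, because others seem very hard to find. We study which others exist.

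The algorithm is driven by the difference between the two fields, so one would like them to agree as often as possible. For two ferromagnetic Ising models that differ only in their external fields, the best couplings are the monotone ones, which exist by Holley's theorem (Holley [8]). Can a monotone coupling be a Gibbsian field of bounded range?

In dimension one it can. In higher dimensions we show that in general it cannot, for an arithmetic reason. Such a coupling would express the difference of the two pressures through finitely many polynomial equations, whereas the Ising pressure is transcendental. Precisely, let $d\ge 2$ and let $e^\beta$ be transcendental. Then, for every $h_1$ and all $h_2$ outside a countable set, no monotone coupling is Gibbsian for a homogeneous, finite-valued potential of bounded range on the three ordered pairs of spins. An explicit example is $\beta=1/100$, $h_1=0$, $h_2=\sqrt2$.

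Several earlier results are close to this question.

- Ellis [5] showed that the $\bar d$-distance between two-state Markov chains need not be attained by a Markov chain on the four joint states. O'Connor, McGoff and Nobel [15] optimize over couplings of transition matrices. Both works are one-dimensional and fix the range.
- Ding and Xia [4, Sect. 3.2] remark that a Markovian monotone coupling of Ising measures would be useful. They exclude, by a simple example, couplings in which each marginal remains an Ising measure after conditioning on both configurations in a region. We impose no such requirement.
- Ray and Spinka [17] construct monotone couplings that are invariant, and in some cases finitary factors of independent variables.

We know of no earlier result that excludes every finite range.

Our transcendence lemma is not new in its method. It uses the growth of degrees caused by droplets, from which Luo and Tian [13, 14] and Li, Li, Qi and Sun [12] derive much stronger properties in the coupling constants; see also [20, Appendix G] for the fugacity. What is new is the link between couplings and the algebraicity of pressures.

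Section 2 fixes the definitions. Section 3 proves the constraint on pressures, for all alphabets and all ranges. Section 4 applies it to monotone couplings. Section 5 shows that, for mixing fields, the obstruction disappears if an arbitrarily small error in the coupling is tolerated, the marginals being kept exact. Section 6 returns to the algorithm.

## 2. Random Fields

### 2.1. Generalities

Let $F$ be a finite set, and let $(T_sx)_t=x_{s+t}$ be the shift on $F^{\mathbf Z^d}$. A *weight* with finite window $\Gamma\subset\mathbf Z^d$ is a function $w:F^\Gamma\to(0,\infty)$, regarded as a function on $F^{\mathbf Z^d}$.

A law is *Gibbsian for $w$* if, for each finite $D$, the conditional law of $x_D$ given $x_{D^c}$ is proportional to
$$\prod_{s:\,(s+\Gamma)\cap D\ne\emptyset}w(T_sx).$$
These are the fields with a homogeneous potential of bounded range, as in Assumption 1 of [19]. Unless another potential is specified, "Gibbsian" always has this meaning. The law itself need not be stationary.

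The pressure is
$$p(w)=\lim\frac1{|D|}\log\sum_{x_D}\prod_{s\in D}w(T_sx),$$
where $D$ runs through increasing cubes. The limit exists and does not depend on the configuration fixed outside $D$. For this and other standard facts we refer to Georgii [7] and Friedli and Velenik [6].

For $c\in F$, let $\bar c$ be the constant configuration. If $x$ equals $c$ outside a finite set, put
$$w[x|c]=\prod_s\frac{w(T_sx)}{w(\bar c)},\qquad Z_D(w,c)=\sum_{x=c\text{ outside }D}w[x|c].$$
The product has finitely many factors different from 1. For every $c$,
$$p(w)=\log w(\bar c)+\lim\frac1{|D|}\log Z_D(w,c).\tag{1}$$

### 2.2. Couplings

Let $\mu$ and $\nu$ be Gibbsian fields with state spaces $G_1$ and $G_2$. A *Gibbsian coupling* is a Gibbsian field $x=(\sigma,\tau)$, with some state space $F\subset G_1\times G_2$, whose marginals are $\mu$ and $\nu$. When $G_1=G_2$ is totally ordered, it is *monotone* if $\sigma_s\le\tau_s$ for all $s$, that is, if $F\subset\{(a,b):a\le b\}$.

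For stationary couplings of two fields with values in $\{-,+\}$,
$$P(\sigma_0\ne\tau_0)\ge\nu(\tau_0=+)-\mu(\sigma_0=+),\tag{2}$$
with equality exactly when $\sigma\le\tau$ almost surely.

### 2.3. The Ising Model

Let $\beta>0$, $h\in\mathbf R$, $u=e^{-2\beta}$ and $z=e^{-2h}$. Let $e_1,\dots,e_d$ be the unit vectors. The Ising model has the weight
$$w_{u,z}(\sigma)=z^{\mathbf 1\{\sigma_0=-\}}\,u^{\#\{j:\ \sigma_0\ne\sigma_{e_j}\}}.$$
If $S$ is the finite set of minus spins and $\partial S$ is its edge boundary, then $w_{u,z}[\sigma|+]=u^{|\partial S|}z^{|S|}$. We write $p(u,z)$ for the pressure. Reversing the spins gives
$$p(u,z)=\log z+p(u,1/z).\tag{3}$$

### 2.4. Semialgebraic Sets

Let $K$ be a subfield of $\mathbf R$. A subset of $\mathbf R^n$ is *semialgebraic over $K$* if it is a finite Boolean combination of sign conditions on polynomials with coefficients in $K$. A function is semialgebraic if its graph is. Projections preserve this class, by the Tarski–Seidenberg theorem (Bochnak, Coste and Roy [1]).

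If none of the nonzero defining polynomials vanishes at a point of the set, that point is interior. This has two consequences.

**(S1)** A point of the set whose coordinates are algebraically independent over $K$ is an interior point.

**(S2)** A semialgebraic function $f$ satisfies an equation $Q(t,f(t))=0$, with $Q$ a nonzero polynomial.

We call a function with the last property *algebraic*.

## 3. A Constraint on the Pressures

### 3.1. Notations

As in [19], we observe a Gibbsian field $X$ with state space $F$ through a map applied site by site. Here there are two such maps, $b_1:F\to G_1$ and $b_2:F\to G_2$, both onto.

**Assumption 1.** Each map has a one-point fibre: there are $a_i\in G_i$ and $c_i\in F$ with $b_i^{-1}(a_i)=\{c_i\}$, for $i=1,2$.

The two projections of a monotone coupling satisfy this assumption. Indeed, if $\sigma_s$ is the largest symbol then so is $\tau_s$, and if $\tau_s$ is the smallest symbol then so is $\sigma_s$.

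Fix windows $\Gamma,\Gamma_1,\Gamma_2$. Let $w_i$ denote a weight on $G_i^{\Gamma_i}$, identified with the finite list of its values. We call $(w_1,w_2)$ *compatible* if there is a Gibbsian field $X$, with state space $F$ and window $\Gamma$, such that $b_i(X)$ is Gibbsian for $w_i$, for $i=1,2$.

### 3.2. Theorem

**Theorem 1.** *Under Assumption 1, there is a set $\mathscr S$, semialgebraic over $\mathbf Q$, which contains all compatible pairs and on which the function*
$$(w_1,w_2)\mapsto\exp\big(p(w_1)-p(w_2)\big)$$
*is semialgebraic over $\mathbf Q$. In particular, for a compatible pair, this number is algebraic over the field generated by the values of $w_1$ and $w_2$.*

No assumption is made on the values of the weight of $X$, and no mixing is needed.

### 3.3. Proof

#### 3.3.1. First Step

Let $X$ have weight $w$, and let $b_i(X)$ be Gibbsian for $w_i$. We claim that, for each configuration $y$ equal to $a_i$ outside a finite set,
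$$\sum_{x:\ b_i(x)=y}w[x|c_i]=w_i[y|a_i]\qquad(i=1,2).\tag{4}$$
The sum is finite, since $x_s=c_i$ wherever $y_s=a_i$.

Choose a cube $D$ outside which $y=a_i$. Surround it by a finite shell thicker than the diameters of the windows. The events "$X=c_i$ on the shell" and "$b_i(X)=a_i$ on the shell" coincide, and have positive probability.

Given this event, $X_D$ has the law $w[x|c_i]/Z_D(w,c_i)$, and $b_i(X)_D$ has the law $w_i[y|a_i]/Z_D(w_i,a_i)$. Hence
$$\frac1{Z_D(w,c_i)}\sum_{b_i(x)=y}w[x|c_i]=\frac{w_i[y|a_i]}{Z_D(w_i,a_i)}.$$
Taking $y=\bar a_i$ shows that the two denominators are equal. This proves (4).

Conditioning on a symbol that reveals the hidden state is a familiar device for hidden Markov chains (see Boyle and Petersen [2]).

#### 3.3.2. Second Step

Let $\mathscr V$ be the set of *all* triples of weights $(w,w_1,w_2)$, with the given windows, that satisfy all the equations (4). After denominators are cleared, these are polynomial equations with integer coefficients in finitely many unknowns. By Hilbert's basis theorem, finitely many of them imply the others. Thus $\mathscr V$ is semialgebraic over $\mathbf Q$.

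Take any point of $\mathscr V$, and sum (4) over the $y$ equal to $a_i$ outside $D$. This gives $Z_D(w,c_i)=Z_D(w_i,a_i)$. By (1),
$$p(w)-\log w(\bar c_i)=p(w_i)-\log w_i(\bar a_i),\qquad i=1,2.$$
The same number $p(w)$ occurs in both equations. Eliminating it, we obtain
$$\exp\big(p(w_1)-p(w_2)\big)=\frac{w_1(\bar a_1)\,w(\bar c_2)}{w_2(\bar a_2)\,w(\bar c_1)}.\tag{5}$$

Let $\mathscr S$ be the projection of $\mathscr V$ on the coordinates $(w_1,w_2)$. It contains the compatible pairs, by the first step. The left side of (5) depends only on $(w_1,w_2)$, and (5) shows that its graph over $\mathscr S$ is the image of $\mathscr V$ under a rational map defined over $\mathbf Q$. Both $\mathscr S$ and this graph are therefore semialgebraic over $\mathbf Q$.

For fixed $(w_1,w_2)$, the fibre of the graph is a single real number. This fibre is semialgebraic over the field generated by the values of $w_1$ and $w_2$. By (S1), the number is algebraic over that field. ∎

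### 3.4. Extensions and Remarks

The potential of $X$ may be periodic instead of homogeneous. If it is invariant under $(n\mathbf Z)^d$, group the sites into cubes of side $n$. Assumption 1 persists, the new marginal weights are monomials in the old ones, and the pressures are multiplied by $n^d$. The conclusion is unchanged.

One may also allow $w$ to vanish on a fixed set of patterns, provided the admissible configurations form a strongly irreducible subshift. The pressure then remains independent of the boundary condition, and the proof applies with sums restricted to admissible configurations. For arbitrary hard constraints that independence can fail, and we make no claim.

## 4. Monotone Couplings

### 4.1. Transcendence of the Pressure

**Lemma 1.** *Let $d\ge2$ and let $u_0\in(0,1)$ be transcendental. The function $z\mapsto\exp p(u_0,z)$ is not algebraic on any interval of $(0,\infty)$.*

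*Proof.* By (3) it suffices to consider intervals in $(0,1)$. By the Lee–Yang theorem, $p(u_0,\cdot)$ extends holomorphically to the unit disc. Its Taylor series is the value at $u=u_0$ of the cluster expansion ([6, Chaps. 3 and 5])
$$\Pi(u,z)=\sum\varphi(S_1,\dots,S_k)\prod_{i=1}^k u^{|\partial S_i|}z^{|S_i|}.$$
The sum runs over clusters of finite connected sets, up to translation. The coefficients $\varphi$ are rational, and equal 1 when $k=1$. The coefficient of each power of $z$ is a polynomial in $u$.

The isoperimetric inequality gives $|S|\le(|\partial S|/2d)^{d/(d-1)}$. So a term $u^mz^n$ has $n\le(m/2d)^{d/(d-1)}$, and the inequality is strict when $k\ge2$. Cubes achieve equality. Therefore
$$f=z\,\partial_z\Pi=\sum_m f_m(z)u^m$$
has polynomial coefficients, and
$$\deg f_m=\ell^d\quad\text{when }m=2d\,\ell^{d-1}.\tag{6}$$

Suppose that $\exp p(u_0,\cdot)$ is algebraic on an interval. Then it is algebraic on the disc, and so is its logarithmic derivative. Hence $Q(z,f(u_0,z))=0$ for a nonzero real polynomial $Q$.

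This identity is a linear system for the coefficients of $Q$, with entries in $\mathbf Q[u_0]$. It thus has a nonzero solution in $\mathbf Q[u_0]$. Since $u_0$ is transcendental, we obtain a formal identity $Q(f)=0$, with $0\ne Q\in\mathbf Q[u,z][T]$.

We now use Eisenstein's classical argument. Take $Q$ of least degree in $T$. Then $Q'(f)=a(z)u^r+O(u^{r+1})$ for some $r\ge0$ and some polynomial $a\ne0$. Write $f=f^*+u^{r+1}g$, where $f^*$ is a polynomial and $g=\sum_{m\ge1}g_m(z)u^m$. Taylor's formula gives
$$0=Q(f^*)+u^{r+1}Q'(f^*)\,g+u^{2r+2}g^2H(u,z,g),$$
with $H$ a polynomial. Here $Q'(f^*)=a\,u^r+O(u^{r+1})$, so $Q(f^*)$ is divisible by $u^{2r+2}$. Division by $u^{2r+1}$ gives
$$a(z)\,g=u\,E(u,z,g),$$
with $E$ a polynomial.

Let $C$ be the degree of $E$ in $z$. Then $a\,g_m$ is a sum of terms $q(z)g_{m_1}\cdots g_{m_j}$, with $\deg q\le C$ and $\sum m_i\le m-1$. By induction, $\deg g_m\le Cm$. This contradicts (6). ∎

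### 4.2. Theorem

**Theorem 2.** *Let $d\ge2$. In each of the following cases, $\mu$ and $\nu$ have no monotone Gibbsian coupling, in either order and for any window.*

i) *$\mu$ is an Ising field with parameters $\beta>0$ and $h$, and $\nu$ is a Gibbsian field on $\{-,+\}$ with weight $w_2$. The number $e^\beta$ is transcendental, and $e^h$ is transcendental over the field generated by $e^\beta$ and the values of $w_2$.*

ii) *$\mu$ is an Ising field with $\beta>0$ and with $e^\beta,e^h$ algebraically independent, and $\nu$ is any nondegenerate i.i.d. field on $\{-,+\}$.*

iii) *$\mu$ and $\nu$ are Gibbsian for $w_1$ and $w_2$, on a totally ordered set $G$ with $|G|\ge2$. The window $\Gamma_1$ of $w_1$ contains $0,e_1,\dots,e_d$. The values of $w_1$ are algebraically independent over the field generated by those of $w_2$, and they lie in $(1/\kappa,\kappa)$, where $\kappa>1$ is a constant depending only on $G$ and $\Gamma_1$.*

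**Corollary 1.** *Let $d\ge2$, let $\beta>0$ with $e^\beta$ transcendental, and let $h_1\in\mathbf R$. For all $h_2$ outside a countable set, Ising fields with parameters $(\beta,h_1)$ and $(\beta,h_2)$ have no monotone Gibbsian coupling. This is so, for instance, when $\beta$ is rational, $h_1=0$ and $h_2=\sqrt2$.*

The corollary follows from i), since only countably many numbers are algebraic over $\mathbf Q(e^\beta,e^{h_1})$. The example follows from the Lindemann–Weierstrass theorem.

### 4.3. Proof

Suppose that such a coupling exists. Apply Theorem 1 to its state space, its window and its two projections.

i) The set of $z'>0$ such that $(w_{u,z'},w_2)\in\mathscr S$ is semialgebraic over the field generated by $u$ and the values of $w_2$. It contains $z$, so by (S1) it contains an interval. On this interval, $\exp p(u,z')$ is a constant multiple of a semialgebraic function. By (S2), this contradicts Lemma 1.

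ii) An i.i.d. field has a weight $v_r=(r,1-r)$, with window $\{0\}$ and pressure zero. Consider the set of $z'$ such that $(w_{u,z'},v_r)\in\mathscr S$ for some $r\in(0,1)$. By projection, this set and the function $\exp p(u,z')$ on it are semialgebraic over $\mathbf Q(u)$. The set contains $z$, and we conclude as in i).

iii) Choose $\kappa$ so that $p$ is real analytic on the box $U$ of weights with values in $(1/\kappa,\kappa)$ (Israel [10]). By (S1) and (S2), $\exp p$ is algebraic near $w_1$, hence on all of $U$. An analytic algebraic function on $U$ is semialgebraic ([1, Sect. 8.1]), and so is its restriction to any segment.

Fix $a\in G$. Consider the weights obtained from $w_{u,z}$ by reading $a$ as a minus spin and every other symbol as a plus spin. Their pressure is
$$\log(|G|-1)+p\big(u,z/(|G|-1)\big).$$
For a fixed transcendental $u<1$ close to 1, and $z$ varying near 1, they form a segment in $U$. This contradicts Lemma 1. ∎

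### 4.4. Nearest Neighbour Potentials

For the shortest range, equations (4) can be analysed directly, and there are no exceptional parameters.

**Proposition 1.** *Let $d\ge2$. Two distinct Ising fields with positive inverse temperatures have no monotone coupling that is Gibbsian for a homogeneous nearest neighbour pair potential.*

*Proof.* Write $0,1,2$ for $(-,-),(-,+),(+,+)$. All three states occur, since the laws differ. Let $A(x)$ be the site weight of the coupling and $A_j(x,y)$ its edge weight in direction $j$.

Replace $A_j(x,y)$ by $A_j(x,y)A_j(2,2)/\big(A_j(x,2)A_j(2,y)\big)$, adjusting $A$ accordingly. We may then assume that $A(2)=1$, and that $A_j=1$ whenever one argument is 2.

Let $u,z$ be the parameters of $\sigma$. On $\{0,1\}$ put $q=A/(zu^{2d})$ and $M_j=u^2A_j$. Equation (4) says that $q$ is a probability and that, for independent variables $x_s$ with law $q$,
$$\mathbf E\prod_{s,\,s+e_j\in S}M_j(x_s,x_{s+e_j})=1\quad\text{for every finite }S.$$
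Let $\phi$ have mean 0 and variance 1 under $q$. Taking two neighbouring sites for $S$, we can write
$$M_j(x,y)=1+\alpha_j\phi(x)+\alpha_j'\phi(y)+\xi_j\phi(x)\phi(y).$$
Taking paths of three sites shows that at most one of the $2d$ numbers $\alpha_j,\alpha'_j$ is nonzero.

If all of them vanish, the unit square gives $\xi_1^2\xi_2^2=0$. Otherwise, by symmetry, suppose that $\alpha_1\ne0$. The path $e_1,0,e_2,2e_2,2e_2+e_1$ gives $\alpha_1^2\xi_2^2=0$. In both cases, $M_k\equiv1$ for some direction $k$. Thus $A_k$ equals $u^{-2}$ on $\{0,1\}^2$ and 1 elsewhere.

Now normalize at the state 0, and repeat the argument for $\tau$. On $\{1,2\}^2$, the edge weight in direction $k$ becomes
$$\begin{pmatrix}1&1\\1&u^{-2}\end{pmatrix}.$$
It is symmetric, so its two coefficients $\alpha_k,\alpha_k'$ are equal, and hence both vanish. Its two rows then have the same mean under a positive probability. This forces $u=1$, a contradiction. ∎

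### 4.5. Unbounded Range and Dimension One

The usual sequential coupling shows that both the bound on the range and the condition $d\ge2$ are needed in Theorem 2.

**Proposition 2.** *Let $\beta>0$, $2d\tanh\beta<1$ and $h_1<h_2$. The two Ising fields have a stationary monotone coupling that is Gibbsian, on the three ordered pairs, for a homogeneous potential $(\lambda_C)$ with*
$$\sum_{C\ni0}e^{\varepsilon\operatorname{diam}C}\|\lambda_C\|_\infty<\infty$$
*for some $\varepsilon>0$. For $d=1$ and any $\beta>0$, they have one with a nearest neighbour potential.*

*Proof.* Let $k(x)>0$ be a probability kernel for $x_0$ given the lexicographic past. Assume that $\log k$ depends exponentially weakly on distant sites. By telescoping, $-\log k$ defines a potential with the stated decay.

Its pressure is zero, as one sees by summing $\prod_{s\in D}k(T_sx)$ in decreasing lexicographic order. For a stationary law $\rho$, the entropy plus $\int\log k\,d\rho$ is at most zero, with equality exactly when $k$ is the conditional law of $x_0$ given the past. By the variational principle ([7, Chap. 15]), laws with this property exist, and they are exactly the stationary Gibbs laws for the potential.

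Let $\mu_i$ be the Ising field with parameters $(\beta,h_i)$. Let $g_i(\sigma)$ be the probability of $+$ at the origin for this model on the complement of the past, with boundary condition $\sigma$. By Dobrushin's theorem ([7, Chap. 8]), $g_i$ is well defined and depends exponentially weakly on distant sites. It is a version of $\mu_i(\sigma_0=+\mid\text{past})$.

Raising the field at the origin multiplies the odds of $+$ by $e^{2(h_2-h_1)}$. Raising the other fields or the boundary condition increases them further. Hence $g_2(\tau)-g_1(\sigma)$ has a positive lower bound on $\{\sigma\le\tau\}$. Give the states $(+,+),(-,+),(-,-)$ the probabilities
$$g_1(\sigma),\qquad g_2(\tau)-g_1(\sigma),\qquad 1-g_2(\tau).$$
The first two paragraphs provide a stationary Gibbs law $\rho$ with this kernel.

The $i$-th marginal of $\rho$ and the law $\mu_i$ both have the kernel $g_i$, so they are Gibbs laws for the same potential. Its conditional probabilities are continuous and agree $\mu_i$-almost everywhere with those of the Ising model, hence everywhere. By uniqueness, the marginal is $\mu_i$.

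For $d=1$ and any $\beta$, the function $g_i$ depends only on $\sigma_{-1}$, and the kernel is a positive transition matrix. ∎

### 4.6. Extensions and Remarks

Any other proof of transcendence can replace Lemma 1.

For large $\beta$, Isakov [9] shows that the pressure is infinitely differentiable up to $h=0^+$ but has no analytic continuation there. An algebraic function cannot behave in this way, because of its Puiseux expansion. So in Theorem 2 i) the transcendence of $e^\beta$ is unnecessary at low enough temperature.

For $d=2$ one can vary $u$ instead of $z$. When $h=0$, the pressure is analytic on each side of the critical point, where its second derivative diverges logarithmically (Onsager [16]). So $\exp p(u,1)$ is not algebraic on any interval. Consequently, whenever $e^\beta$ is transcendental, the planar Ising model in zero field has no monotone Gibbsian coupling with a nondegenerate i.i.d. field.

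We do not know whether the countable exceptional set in Corollary 1 can be reduced to $\{h_1\}$. For $h_2=-h_1$, Theorem 1 gives no information, because of (3). Our results also do not cover nonperiodic potentials, or couplings that become Gibbsian only after further hidden variables are added.

## 5. Approximation of a Given Coupling

### 5.1. Mixing

For two laws on configurations in a finite set $B$, let $W$ be the least expected proportion of disagreeing sites over all their couplings. Write $\mu_B$ for the marginal of $\mu$ on $B$.

**Condition 1.** The field $\mu$ is stationary and, for cubes $B$ of side $L\to\infty$,
$$\varepsilon_\mu(L)=\int W\big(\mu_B(\cdot\mid\sigma_{B^c}),\mu_B\big)\,d\mu(\sigma)\to0 .$$

This is a form of Følner independence (see den Hollander and Steif [3]). It holds under Dobrushin's condition, by his comparison theorem.

It also holds for the plus state of the Ising model, for all $\beta>0$ and $h$. Indeed, both laws in the integral are dominated by the law in $B$ with plus boundary condition. So $\varepsilon_\mu(L)$ is at most the difference between the mean magnetization of that law and the magnetization of $\mu$, which tends to zero.

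### 5.2. Theorem

**Theorem 3.** *Let $\mu$ and $\nu$ be Gibbsian fields satisfying Condition 1. Every stationary coupling $\rho$ of $\mu$ and $\nu$ is a weak limit of stationary Gibbsian couplings of $\mu$ and $\nu$, with state space $G_1\times G_2$.*

For the plus states of two Ising models with the same $\beta$ and with $h_1<h_2$, the right side of (2) is therefore the infimum of $P(\sigma_0\ne\tau_0)$ over stationary Gibbsian couplings. For the parameters of Corollary 1, this infimum is not attained.

Coupling block by block is classical in the theory of the $\bar d$-distance (see Rüschendorf and Sei [18] for fields). So are markers and Rokhlin towers. The point here is to keep the marginals exact and the potential both homogeneous and of bounded range.

### 5.3. Proof

#### 5.3.1. First Step: Blocks

We may assume that $|G_1|\ge2$. Let $P=\mu\otimes\nu$, with expectation $\mathbf E$. Let $\gamma$ bound the diameters of the two windows. Let $\delta>0$ be such that all one-site conditional probabilities of $\mu$ lie in $[\delta,1-\delta]$.

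Write $\Lambda_n=\{0,\dots,n-1\}^d$. Given $L$, put $M=\lceil\sqrt L\rceil$ and $R=L+2(M+\gamma)$. Let $B$ be the central cube of side $L$ in $\Lambda_R$.

Fix $a\in G_1$, and call a site $t$ *marked* if $\sigma\equiv a$ on $t+\Lambda_M$. Let $\zeta$ be the set of marked sites. Let $N$ be the event that no cube $t+\Lambda_M$ with $t\in\zeta$ meets $B$. This event depends only on $\sigma$ in $\Lambda_R$, and
$$\mu(N^c)\le(L+M)^d(1-\delta)^{M^d}\to0.$$

Let $\alpha$ be the conditional law of $\sigma_B$ given $\sigma_{B^c}$ and $N$. It is well defined, since $N$ occurs whenever $\sigma_B$ avoids $a$. Let $\alpha'$ be the conditional law of $\tau_B$ given $\tau_{B^c}$. Both depend only on the configuration in $\Lambda_R\setminus B$.

Glue to $\rho_B$ an optimal coupling of $\alpha$ with $\mu_B$ and an optimal coupling of $\alpha'$ with $\nu_B$. This gives a coupling $k^0$ of $\alpha$ and $\alpha'$ with
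$$W(k^0,\rho_B)\le W(\alpha,\mu_B)+W(\alpha',\nu_B).$$
Put $k=(1-1/L)k^0+(1/L)\,\alpha\otimes\alpha'$. Define $\Delta=W(k,\rho_B)$ on $N$, and $\Delta=1$ on $N^c$. Conditioning on $N$ changes the law of $\sigma_B$, in total variation, by the conditional probability of $N^c$. Hence
$$\mathbf E\Delta\le2\mu(N^c)+1/L+\varepsilon_\mu(L)+\varepsilon_\nu(L)\to0.\tag{7}$$

The set $\zeta$ almost surely has no nonzero period $v$. Indeed, the event that $t$ is marked and $t+v$ is not can be forced by prescribing $M^d+1$ spins, so it occurs for some $t$.

The Rokhlin lemma for free $\mathbf Z^d$-actions (Katznelson and Weiss [11]) now gives an event $H$, depending on $\zeta$, whose translates by $\Lambda_R$ are disjoint and which satisfies $R^d\mu(H)>1-1/L$. Approximate $H$ by a cylinder event, and remove from this event its translates by the nonzero elements of $\Lambda_R-\Lambda_R$. We may thus assume that $H$ depends on finitely many coordinates of $\zeta$, and that the disjointness holds everywhere.

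Finally, the $R^d$ disjoint translates of $H$ together carry at most $\mathbf E\Delta$. Replacing $H$ by one of them, we get
$$R^d\,\mathbf E(\Delta\mathbf 1_H)\le\mathbf E\Delta.\tag{8}$$
The cubes $t+\Lambda_R$, for $t$ in $S=\{t:T_tx\in H\}$, are pairwise disjoint.

#### 5.3.2. Second Step: the Coupling

Define a positive local function by
$$g(x)=\frac{k(x_B)}{\alpha(\sigma_B)\,\alpha'(\tau_B)}\quad\text{on }H\cap N,\qquad g=1\quad\text{elsewhere},$$
and put $g_t=g\circ T_t$. Let $V$ be finite and $t\in V$. We claim that
$$\mathbf E\Big(f\prod_{s\in V}g_s\Big)=\mathbf E\Big(f\prod_{s\in V\setminus\{t\}}g_s\Big)\tag{9}$$
for every bounded $f$ that depends only on $(\tau,\sigma_{(t+B)^c})$, or only on $(\sigma,\tau_{(t+B)^c})$.

Take $t=0$. Only the event $H\cap N$ matters. In the first case, condition on $\tau$, $\sigma_{B^c}$ and $N$. On $N$, the set $\zeta$ is determined by $\sigma_{B^c}$, and so are $H$ and $S$. On $H$, each other factor $g_s$ either equals 1, or has $s\in S$ and depends on a cube disjoint from $\Lambda_R$. So all factors except $g$ are fixed.

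The conditional law of $\sigma_B$ is $\alpha$, and the second marginal of $k$ is $\alpha'$. The conditional mean of $g$ is therefore 1. In the second case, condition on $\sigma$ and $\tau_{B^c}$, and use the first marginal of $k$. This proves (9).

By (9), each $\rho_V=(\prod_{s\in V}g_s)P$ is a probability with marginals $\mu$ and $\nu$. Moreover, for local $f$, the value $\rho_V(f)$ does not depend on $V$ once $V$ is large enough. Thus $\rho_V$ converges to a stationary coupling $\rho^L$ of $\mu$ and $\nu$.

The conditional law of $\rho_V$ in a finite set involves finitely many $g_s$, and passes to the limit. So $\rho^L$ is Gibbsian for the weight $w_1(\sigma)w_2(\tau)g(x)$, where $w_1,w_2$ are the weights of $\mu,\nu$.

#### 5.3.3. Third Step: Convergence

For any function $\psi$ of $x_B$,
$$\rho^L(\mathbf 1_{H\cap N}\psi)=\mathbf E(\mathbf 1_{H\cap N}\,g\,\psi)=\mathbf E\big(\mathbf 1_{H\cap N}\,k(\psi)\big).\tag{10}$$
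Indeed, on $H$ the factors $g_t$ with $0\ne t\in\Lambda_R-\Lambda_R$ equal 1. Those with $t\notin\Lambda_R-\Lambda_R$ are removed by (9).

Let $f$ depend on a nonempty finite set $C$, with $|f|\le1$. Put
$$I=\{s\in\Lambda_R:s+C\subset B\},\qquad\psi=R^{-d}\sum_{s\in I}f\circ T_s .$$
Then $|I|/R^d\to1$, and $|k(\psi)-\rho(\psi)|\le2|C|\,W(k,\rho_B)$.

The events $\{T_{-s}x\in H\}$, for $s\in I$, are disjoint, and their total probability $|I|\mu(H)$ tends to 1. By stationarity,
$$\rho^L(f)=R^d\rho^L(\mathbf 1_H\psi)+o(1).$$
By (10), (8) and (7),
$$R^d\,\big|\rho^L(\mathbf 1_H\psi)-\mu(H)\rho(\psi)\big|\le2|C|\,R^d\,\mathbf E(\Delta\mathbf 1_H)\to0 .$$
Since $R^d\mu(H)\to1$ and $\rho(\psi)\to\rho(f)$, we conclude that $\rho^L(f)\to\rho(f)$. ∎

## 6. Practical Remarks

1. On a finite domain homogeneity is not required, and markers are unnecessary. Let $\pi_\theta$ and $\pi_\theta^y$ be the two laws simulated in [19], on a cube $D$ of side at least $L$. Cut $D$ by a fixed grid into blocks of side at most $L$, separated by corridors of width $\gamma$. Multiply $\pi_\theta\otimes\pi^y_\theta$ by one factor $k/(\alpha\alpha')$ for each block, with no conditioning on $N$. The argument for (9) gives a Gibbsian law of range at most $L+2\gamma$ with exactly these marginals.

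2. Under the Dobrushin–Simon condition of [19], which passes to $\pi_\theta^y$, changing the boundary condition of a block costs $O(L^{d-1})$ disagreements. If $k$ is built from an optimal coupling of the two laws, the expected number of disagreements therefore exceeds the optimum by $O(|D|/L)$. The mean increment of the algorithm is unchanged. We have not studied the mixing time of the Gibbs sampler for these laws, and we claim no gain in running time.

3. The situation of Corollary 1 does arise in estimation. If an Ising field is observed through independent spin flips of probability less than $1/2$, and the observation is identically $+$, the conditional law is an Ising field with a larger external field. On the infinite lattice, for $d\ge2$ and almost all parameters, homogeneous Gibbsian couplings of the two plus states can approach the least possible rate of disagreement, but none reaches it.
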